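# Exponential Weighting Without De-biasing: Accuracy Versus Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

Law & Ritov (2019) estimate one coefficient $\beta$ of a sparse Gaussian linear model with $p>n$ by exponential weighting followed by a de-biasing step. We study what is possible without that step, when the prior does not depend on the covariate of interest. Let $k$ be the smaller of the two nuisance sparsities. Their uncorrected average can be off by order $\sqrt{k\log p/n}$. With a different prior, the uncorrected average has the same normal limit as their de-biased estimator, for every design covariance, if $k\log p=o(\sqrt n)$ and the larger sparsity is at most $n/\log^2p$.

This accuracy has a price. Suppose that $p\ge n^6$, $k\ge2$, and $\beta$ is estimated from $n^2$ posterior draws of the coefficient, all within $w\le1$ of $\beta$, with fitted values of bounded mean square and temperature bounded away from zero. For $w$ above an explicit threshold, the best error over all such priors and all fixed ways of combining the rounded draws is of order $n^{-1/2}+k\log p/(nw)$. The $\sqrt n$ rate therefore requires draws that spread over order $k\log p$ standard errors, even when the nuisance covariates are independent.

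## 1 Introduction

Inference for one coefficient of a high-dimensional regression usually has two stages: a regularized fit, and a correction of its bias. The setting is the linear model

$$Y=X\beta+Z\gamma+\epsilon,\qquad X=Z\delta+\eta, \tag{1}$$

where $\beta$ is a scalar and $\gamma,\delta\in\mathbb R^p$ have sparsities $s$ and $s_\Omega$. Zhang & Zhang (2014) and van de Geer, Bühlmann, Ritov & Dezeure (2014) apply the correction to the lasso. Law & Ritov (2019) apply it to the exponential weights of Leung & Barron (2006), and thereby avoid the compatibility condition. When both sparsities are $o(\sqrt n/\log p)$, their weighted average has error $o_{\mathbb P}(n^{-1/4})$ and its de-biased version is asymptotically normal. They suggest that the average alone may miss the $\sqrt n$ rate. They also conjecture that, for general designs, this rate requires $ss_\Omega<n$ up to logarithms.

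An exponentially weighted average is essentially a posterior mean, so their suggestion touches a familiar concern about priors that ignore the relation between $X$ and $Z$. Robins & Ritov (1997) and Ritov, Bickel, Gamst & Kleijn (2014) exhibit models in which the posterior fails because it cannot use a known propensity. That argument does not apply to (1), where $\delta$ is unknown and $\sqrt n$-consistent estimators exist anyway. Hahn, Carvalho, Puelz & He (2018) and Linero (2021) study the bias caused by particular priors. Yang (2019) and Castillo, L'Huillier, Ray & Travis (2024) prove Bernstein–von Mises theorems when $X$ is only weakly correlated with the columns of $Z$. This leaves a natural question: how accurate can exponential weighting be if it is never de-biased?

We first confirm the suggestion of Law & Ritov (2019) for their estimator. We then show that the failure lies in the choice of weights. Writing $k=s\wedge s_\Omega$, we construct a prior, depending on the data only through $Z$, whose posterior mean is asymptotically normal when $k\log p=o(\sqrt n)$ and $(s\vee s_\Omega)\log^2p\le n$. It uses no correction, data-split or compatibility condition. In particular, the conjecture is false. Rates that improve on the product of two complexities were obtained under eigenvalue conditions by Javanmard & Montanari (2018), and for general function classes by Gu, Yin, Cai & Fan (2026), Gu (2026) and Hu & Simchi-Levi (2026). Our contribution here is that an uncorrected average attains such a rate.

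The construction makes the posterior much wider than the error of its mean, and our main result shows that this is unavoidable. Under the conditions of Corollary 3.4.1, which include $p\ge n^6$, the optimal error of an estimator computed from posterior draws lying within $w$ of $\beta$ is of order

$$\frac1{\sqrt n}+\frac{k\log p}{nw}.$$

The lower bound applies to every prior that ignores $X$, however it depends on $Z$. It covers the mean, the median and every other fixed summary of the draws.

### 1.1 Organization of the paper

Section 2 defines the procedures and lists the assumptions. Section 3 states the bias of the original average, the upper bounds and the lower bound. Section 4 discusses limitations, and Section 5.1 contains the proofs.

## 2 Model

We observe $X,Y\in\mathbb R^n$ and $Z\in\mathbb R^{n\times p}$ satisfying (1), with $p>n$. Every quantity may depend on $n$ unless it is called fixed.

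### 2.1 Notation

For $m\subseteq\{1,\dots,p\}$, let $Q_m$ and $P_m$ be the projections onto the column spaces of $Z_m$ and $(X,Z_m)$. We write $Z_j$ for the $j$th column of $Z$, and

$$\mathcal S_j\triangleq\{Z\gamma':\|\gamma'\|_0\le j\},\qquad d_j(y)\triangleq\min_{\zeta\in\mathcal S_j}\|y-\zeta\|.$$

The letters $c$ and $C$ denote positive constants that may change from line to line. An estimator has *rate* $r_n$ over a parameter space if its error is $\mathcal O_{\mathbb P}(r_n)$ uniformly over that space.

### 2.2 Motivation and Exponential Weighting

#### 2.2.1 Weights that ignore $X$

The uncorrected estimator of Law & Ritov (2019) is

$$\hat\beta_{EW,u}\triangleq\sum_{|m|=u}\tilde w_m\hat\beta_m,\qquad \tilde w_m\propto\exp\left(-\|\tilde P_m^\perp\tilde Y\|^2/\alpha\right).$$

Here $\hat\beta_m$ is the least-squares coefficient of $X$ in the regression on $(X,Z_m)$, and tildes refer to an independent copy of the data.

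To allow general weights, let $\theta=(b,\mu,\alpha)\in\mathbb R\times\mathbb R^n\times(0,\infty)$ consist of a candidate for $\beta$, a candidate for $Z\gamma$, and a temperature.

**Definition 2.1.** An *$X$-free prior* is a measure $\Pi_Z$ on $\theta$, depending on the data only through $Z$, for which the posterior

$$\Pi(d\theta\mid X,Y,Z)\propto\exp\left(-\|Y-Xb-\mu\|^2/\alpha\right)\Pi_Z(d\theta)$$

is almost surely proper.

The definition allows improper and hierarchical priors. It includes Bayesian analyses with an unknown noise level, since the factor $\alpha^{-n/2}$ can be absorbed in $\Pi_Z$. It also includes joint Bayesian models with independent priors for the two regressions in (1).

Weighted averages are computed in practice from Monte Carlo draws. We let the draws be combined in any fixed way.

**Definition 2.2.** A *sampling procedure* takes $N$ independent draws $\theta_1,\dots,\theta_N$ from the posterior of an $X$-free prior and returns $\hat\beta=\psi([b_1],\dots,[b_N])$. Here $[b]$ is $b$ rounded to the nearest multiple of $2^{-n}$, and $\psi$ is any function that does not depend on the data. Fix $R\ge10$ and let

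$$G(\beta,w)\triangleq\{\theta:\ |b-\beta|\le w,\ \|\mu\|\le R\sqrt n,\ \alpha\ge1/R\}.$$

The procedure has *radius* $w$ over a parameter space if, with probability tending to one uniformly over that space, all $N$ draws lie in $G(\beta,w)$.

The rounding prevents the prior from storing the whole matrix $Z$ in the digits of $b$.

#### 2.2.2 A prior with adjustable spread

Given an integer $u$ and a scale $v>0$, set

$$F(\mu)\triangleq\frac1u\sum_{j=3u+1}^{4u}d_j(\mu)^2,\qquad\kappa\triangleq\frac1{nv^2}.$$

We fix $\alpha=2$ and use the prior

$$\exp(-\kappa F(\mu)/2)\,db\,d\mu. \tag{2}$$

Let $\hat\beta_v$ be the posterior mean of $b$. Let $\hat\beta_v^{\rm mid}$ be the average of the $n$th smallest and the $n$th largest of $n^2$ rounded posterior draws of $b$.

The intuition is as follows. The function $b\mapsto F(Y-Xb)$ is close to the parabola $\|\epsilon-(b-\beta)\eta\|^2$. Because $F$ averages over model sizes, the systematic part of the discrepancy is symmetric about $\beta$ up to order $k\log p$. A posterior of scale $v$ reads the parabola where its slope is of order $nv$, so it misplaces the vertex by only $k\log p/(nv)$. Sampling from an exponentiated profile criterion is the idea behind the profile sampler of Lee, Kosorok & Fine (2005). Here the criterion is deliberately flattened.

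### 2.3 Assumptions

We use the following assumptions, where $k\triangleq s\wedge s_\Omega$.

**(A)** The rows of $Z$ are i.i.d. $\mathcal N_p(0,\Sigma)$. The vectors $\epsilon\sim\mathcal N_n(0,\sigma_\epsilon^2I_n)$ and $\eta\sim\mathcal N_n(0,\sigma_\eta^2I_n)$ are independent of each other and of $Z$, with $\sigma_\epsilon^2,\sigma_\eta^2\in[1/2,2]$.

**(B)** $\|\gamma\|_0\le s$, $\|\delta\|_0\le s_\Omega$, and each of $|\beta|$, $\gamma^T\Sigma\gamma$ and $\delta^T\Sigma\delta$ is at most one.

**(C)** $u\ge s\vee s_\Omega\vee1$ and $u\log^2p\le n$.

**(D)** $k\ge2$, $p/n\to\infty$, $k\log(p/n)\le n$, and $k^2N\le(p/n)^{1-\varsigma}$ for a fixed $\varsigma\in(0,1)$.

Let $\Theta$ be the set of parameters satisfying (A) and (B). It places no eigenvalue condition on $\Sigma$. Let $\Theta_0\subset\Theta$ be the subset with $\Sigma=I_p$ and $\sigma_\epsilon=\sigma_\eta=1$. Our upper bounds hold over $\Theta$, and our lower bounds already hold over $\Theta_0$.

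## 3 Theoretical Results

### 3.1 Bias of $\hat\beta_{EW,u}$

We start with the original weights, under the sparsity condition of Law & Ritov (2019).

**Proposition 3.1.** Let $\alpha>0$ be fixed, $1\le k\le u$ and $u\log p=o(\sqrt n)$. There is a sequence of parameters in $\Theta_0$ for which

$$\mathbb P\left(\hat\beta_{EW,u}-\beta\ge\frac14\sqrt{\frac{\alpha k\log p}{8n}}\right)\to1.$$

This proves the failure suggested in their Remark 3.4. Since $k\log p$ may be any power of $n$ below $\sqrt n$, the exponent $1/4$ in their Lemma 3.3 cannot be increased.

### 3.2 Inference on $\beta$ without de-biasing

**Theorem 3.2.** Assume (C) and $\sqrt{u\log p/n}\le v\le1$. Then, uniformly over $\Theta$,

$$\hat\beta_v-\beta=\frac{\eta^T\epsilon}{\|\eta\|^2}+\mathcal O_{\mathbb P}\left(\frac{k\log p+\sqrt{u\log p}}{nv}\right).$$

Taking $v=1$ gives the following.

**Corollary 3.2.1.** Assume (A), (B), (C) and $k\log p=o(\sqrt n)$. Then

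$$\frac{\sigma_\eta}{\sigma_\epsilon}\sqrt n\,(\hat\beta_1-\beta)\xrightarrow{\mathcal L}\mathcal N(0,1).$$

The corollary covers $p=n^2$, $s\asymp n^{0.4}$ and $s_\Omega\asymp n^{0.9}$, where $ss_\Omega\asymp n^{1.3}$. The conjectured condition $ss_\Omega<n$ is therefore not necessary. Theorem 6 of the January 2020 revision of Law & Ritov (2019) states that both sparsities must be $\mathcal O(\sqrt n/\log p)$, over a parameter space with no lower bound on $\sigma_\eta^2$. The corollary shows that there is no such requirement under (A).

The tails of the same posterior give an estimator with a smaller error bound.

**Theorem 3.3.** Assume (C) and $10\sqrt{u\log p\log n/n}\le w\le1$, and let $v=w/(10\sqrt{\log n})$. Over $\Theta$, the sampling procedure $\hat\beta_v^{\rm mid}$ has radius $w$ and rate $n^{-1/2}+k\log p/(nw)$.

### 3.3 A lower bound for all $X$-free priors

**Theorem 3.4.** Assume (D) and $\sqrt{k\log(p/n)/n}\le w\le1$. For every sampling procedure with $N$ draws and every $r>0$,

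$$\inf_{\Theta_0}\mathbb P\Big(|\hat\beta-\beta|\le r,\ \ \theta_1,\dots,\theta_N\in G(\beta,w)\Big)\le\frac{C\,nrw}{k\log(p/n)}+o(1).$$

The constant $C$ depends only on $R$ and $\varsigma$. The $o(1)$ term is uniform in the prior, $\psi$, $w$ and $r$.

Theorems 3.3 and 3.4 together determine the optimal rate.

**Corollary 3.4.1.** Assume (C), $k\ge2$, $p\ge n^6$ and $10\sqrt{u\log p\log n/n}\le w\le1$. Among sampling procedures with at most $n^2$ draws and radius $w$, the optimal rate is, up to constants,

$$\frac1{\sqrt n}+\frac{k\log p}{nw}.$$

This holds both over $\Theta$ and over $\Theta_0$.

The lower bound extends to the exact weighted average.

**Corollary 3.4.2.** Let $k\ge2$, $p\ge n^6$ and $\sqrt{k\log p/n}\le w\le1$. Suppose that, uniformly over $\Theta_0$, the posterior of an $X$-free prior has mass $o_{\mathbb P}(1/n)$ outside $G(\beta,w)$ and the posterior variance of $b$ is $\mathcal O_{\mathbb P}(1)$. Then any rate $r_n$ of the posterior mean over $\Theta_0$ satisfies $r_n\gtrsim n^{-1/2}+k\log p/(nw)$.

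**Remark 3.5.** A radius can always be enlarged. Hence, in either corollary, the $\sqrt n$ rate is impossible when $w=o(k\log p/\sqrt n)$. In the range of Theorem 3.3, the mean $\hat\beta_v$ attains the bound of Corollary 3.4.2 up to a factor $\sqrt{\log n}$.

## 4 Discussions

Exponential weighting can estimate $\beta$ at the $\sqrt n$ rate without de-biasing and without compatibility. What it cannot do, in the setting of Section 3.3, is reach that rate while its draws stay within $o(k\log p)$ standard errors of $\beta$. Compatibility plays no part in this trade-off, since the optimal rates over $\Theta$ and $\Theta_0$ agree.

There are several limitations. We measure spread by the range of the draws, and we make no claim about a trade-off with the posterior standard deviation. The sharp rate is proved for $p\ge n^6$, and a factor $\sqrt{\log n}$ remains for the exact mean. The lower bound excludes vanishing temperatures, so it does not cover penalized least-squares. Finally, evaluating $F$ requires a search over subsets, and we give no polynomial-time algorithm.

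## 5 Appendix

### 5.1 Proof of Results

Throughout, $n$ is sufficiently large. We use three standard facts; see Davidson & Szarek (2001) and Boucheron, Lugosi & Massart (2013).

**(F1)** For an $a\times b$ standard Gaussian matrix, the events $\sigma_{\max}>\sqrt a+\sqrt b+x$ and, if $a\ge b$, $\sigma_{\min}<\sqrt a-\sqrt b-x$ each have probability at most $e^{-x^2/2}$. Also, $\mathbb P(\chi_n^2>2n)\le e^{-n/8}$.

**(F2)** If $x\sim\mathcal N(0,\sigma^2I)$ and $f$ is locally Lipschitz, then $\operatorname{Var}f(x)\le\sigma^2\mathbb E\|\nabla f(x)\|^2$.

**(F3)** The positivity sets of a $d$-dimensional vector space of functions pick out at most $(ep/d)^d$ subsets of any $p\ge d$ points. If a class of $[0,1]$-valued functions has at most $K$ restrictions to any $p$ points, then its empirical means over $p$ i.i.d. points have expected maximal deviation at most $2\sqrt{2\log(2K)/p}$.

#### 5.1.1 Proof of the Bias of $\hat\beta_{EW,u}$

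**Proof of Proposition 3.1.** Let $T=\{1,\dots,k\}$ and $h^2=\alpha k\log p/(8n)$. Take $\beta=0$, $\delta=k^{-1/2}1_T$ and $\gamma=h\delta$. The population coefficient of $X$ in model $m$ is

$$\beta_m=\frac{hq_m}{1+q_m}\ge0,\qquad q_m=\frac{|T\setminus m|}k,$$

and $\mathbb E(\hat\beta_m-\beta_m)^2\le(1+h^2)/(n-u-2)$. The weights are independent of the $\hat\beta_m$, so Jensen's inequality gives

$$\hat\beta_{EW,u}=\sum_m\tilde w_m\beta_m+\mathcal O_{\mathbb P}(n^{-1/2}).$$

We have $n^{-1/2}=o(h)$, and $\beta_m\ge h/3$ when $|m\cap T|<k/2$. It thus suffices to show that the remaining models have total weight $o_{\mathbb P}(1)$. We drop the tildes.

Write $Z_T=X\delta_T^T/2+E$. The matrix $E$ is independent of $(X,Z_{T^c},\epsilon)$, and the covariance of its rows has eigenvalues in $[1/2,1]$. By (F1) and a union bound, $\|P_mE\|_{\rm op}$ and $\|P_m\epsilon\|$ are $\mathcal O_{\mathbb P}(\sqrt{u\log p})$ simultaneously for all $m\subseteq T^c$ with $|m|\le u$. Hence, with probability tending to one, $\sigma_{\min}(P_m^\perp E)\ge\sqrt n/2$ for all such $m$. Since $P_{m\cup T}-P_m$ projects onto the columns of $P_m^\perp E$,

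$$\|(P_{m\cup T}-P_m)\epsilon\|\le\frac2{\sqrt n}\left(\|E^T\epsilon\|+\|P_mE\|_{\rm op}\|P_m\epsilon\|\right)=\mathcal O_{\mathbb P}(\sqrt k).$$

Maximizing over these $m$, we obtain

$$\Delta\triangleq\max_m\|(P_{m\cup T}-P_m)Y\|^2\le\left(\|Z\gamma\|+\mathcal O_{\mathbb P}(\sqrt k)\right)^2=\left(\tfrac18+o_{\mathbb P}(1)\right)\alpha k\log p.$$

Now let $|m|=u$ and $|m\cap T|=l$. Call $m'$ a partner of $m$ if $|m'|=u$ and $m\setminus T\subseteq m'\subseteq T^c$. Then $\|P_m^\perp Y\|^2\ge\|P_{m'}^\perp Y\|^2-\Delta$, so $w_m\le e^{\Delta/\alpha}w_{m'}$. Each $m$ has $\binom{p-k-u+l}l$ partners, and each $m'$ is a partner of $\binom ul\binom kl$ such models. Since $u=o(\sqrt p)$,

$$\sum_{|m\cap T|\ge k/2}w_m\le e^{\Delta/\alpha}\sum_{l\ge k/2}\binom kl\left(\frac u{p-2u}\right)^l\le e^{\Delta/\alpha}2^kp^{-k/4}\xrightarrow{\mathbb P}0.\qquad\square$$

#### 5.1.2 Proof of the Upper Bounds

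Define $\Gamma(x)\triangleq\max_{|m|\le6u}\|Q_mx\|$ and $D_\xi(x)\triangleq\|x\|^2-F(\xi+x)$. We begin with a deterministic lemma.

**Lemma 5.1.** Let $\xi,\xi'\in\mathcal S_{2u}$.

1. $0\le D_\xi(x)\le\Gamma(x)^2$ and $D_{-\xi}(-x)=D_\xi(x)$.
2. $D_\xi$ is convex, and $\|\nabla D_\xi(x)\|\le4\Gamma(x)$ almost everywhere.
3. If $\xi-\xi'\in\mathcal S_k$ with $k\le u$, then $|D_\xi(x)-D_{\xi'}(x)|\le(k/u)\Gamma(x)^2$.

**Proof.** For $2u\le j\le4u$,

$$\|x\|^2-d_j(\xi+x)^2=\max_{\zeta\in\mathcal S_j-\xi}\left(2x^T\zeta-\|\zeta\|^2\right).$$

The set $\mathcal S_j-\xi$ contains zero and lies in $\mathcal S_{6u}$, where $x^T\zeta\le\Gamma(x)\|\zeta\|$. The maximum therefore lies in $[0,\Gamma(x)^2]$, and every maximizer has norm at most $2\Gamma(x)$. The maximum is convex in $x$, and its gradient, where it exists, is twice a maximizer. Averaging over $j$ and noting that $F$ is even proves the first two claims.

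For the third, $d_j(\xi'+x)\le d_{j-k}(\xi+x)$. Telescoping gives

$$F(\xi'+x)-F(\xi+x)\le\frac1u\sum_{j=3u-k+1}^{3u}\left(d_j(\xi+x)^2-d_{j+u}(\xi+x)^2\right)\le\frac ku\Gamma(x)^2.$$

Exchanging $\xi$ and $\xi'$ completes the argument. $\square$

The posterior of (2) is almost surely proper. Indeed, $d_{4u}(X)>0$ almost surely because $4u<n$, and

$$\sqrt{F(\mu)}\ge|b|\,d_{4u}(X)-\|Y\|-\|Y-Xb-\mu\|.$$

For the rest of this subsection, assume the conditions of Theorem 3.2 and put

$$w=10v\sqrt{\log n},\qquad I=[-w,w],\qquad\rho=\kappa\left(k\log p+\sqrt{u\log p}\right).$$

These conditions give

$$\kappa u\log p\le\min(1,100/w^2),\qquad\rho\le2. \tag{3}$$

If $x\sim\mathcal N_n(0,\sigma^2I_n)$, then (F1) and a union bound give $\mathbb P(\Gamma(x)>\sigma(C\sqrt{u\log p}+y))\le e^{-y^2/2}$ for every $Z$. When $\kappa\sigma^2u\log p$ is bounded, we have $\kappa\sigma^2\to0$, and so

$$\mathbb E\left[\Gamma(x)^je^{\kappa\Gamma(x)^2}\right]\le C(\sigma^2u\log p)^{j/2},\qquad j=0,2,4. \tag{4}$$

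Next we change variables. Let $t=b-\beta$, $\xi_t=Z(\gamma-t\delta)$ and $x=\mu-\xi_t$. The posterior density of $(t,x)$ is proportional to

$$\exp\left(-\tfrac12\|\epsilon-t\eta-x\|^2-\tfrac\kappa2\|x\|^2\right)\exp\left(\tfrac\kappa2D_{\xi_t}(x)\right).$$

Completing the square identifies the first factor as a Gaussian law. Under this law, $t$ has the $\mathcal N(\hat t,\hat v^2)$ density $\varphi$, and $x$ given $t$ is distributed as $x_t$, where

$$\hat t=\frac{\eta^T\epsilon}{\|\eta\|^2},\qquad\hat v^2=\frac{(1+\kappa)nv^2}{\|\eta\|^2},\qquad x_t=\frac{\epsilon-t\eta}{1+\kappa}+\frac g{\sqrt{1+\kappa}},$$

and $g\sim\mathcal N_n(0,I_n)$ is independent of the data. The posterior density of $t$ is thus proportional to $\varphi(t)A(t)$, with

$$A(t)\triangleq\mathbb E_g\exp\left(\kappa D_{\xi_t}(x_t)/2\right)\ge1.$$

Note that $\hat t=\mathcal O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(v)$. With probability tending to one, the following event $\mathcal G$ therefore holds:

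$$\Gamma(\epsilon)\vee\Gamma(\eta)\le C\sqrt{u\log p},\qquad|\hat t|\le v,\qquad v^2/3\le\hat v^2\le3v^2.$$

Since $\Gamma(x_t)\le\Gamma(\epsilon)+|t|\Gamma(\eta)+\Gamma(g)$, equations (3) and (4) give, on $\mathcal G$,

$$A(t)\le\mathbb E_ge^{\kappa\Gamma(x_t)^2}\le Ce^{Ct^2/w^2}. \tag{5}$$

As $v/w\to0$, it follows that on $\mathcal G$,

$$\varphi(t)A(t)\le\frac Cve^{-t^2/(8v^2)},\qquad\int_{I^c}(1+t^2)\varphi(t)A(t)\,dt\le n^{-4}. \tag{6}$$

The next lemma shows that $A$ is close to an even function.

**Lemma 5.2.** There is an even function $\bar A$ on $I$, depending on the data only through $Z$, such that for $t\in I$,

$$0\le\bar A(t)-1\le C(1+t^2)\kappa u\log p\le C,\qquad\mathbb E\left[|A(t)-\bar A(t)|\,\middle|\,Z\right]\le C(1+t^2)\rho.$$

**Proof.** Condition on $Z$. Set $\xi_t^0=Z\gamma$ if $s_\Omega\le s$, and $\xi_t^0=-tZ\delta$ otherwise. Then $\xi_t-\xi_t^0\in\mathcal S_k$ and $\xi_{-t}^0=\pm\xi_t^0$. Define $A^0$ as $A$, with $\xi_t^0$ in place of $\xi_t$, and let $\bar A(t)=\mathbb EA^0(t)$. The vectors $x_t$, $x_{-t}$ and $-x_t$ have the same law, so $\bar A$ is even by Lemma 5.1.

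That law is centered spherical Gaussian, with variance at most $3+2t^2$. By (3), the bound (4) applies to it for $t\in I$. The first claim follows from $e^y-1\le ye^y$. By part 3 of Lemma 5.1,

$$\mathbb E|A(t)-A^0(t)|\le\frac{\kappa k}{2u}\mathbb E\left[\Gamma(x_t)^2e^{\kappa\Gamma(x_t)^2}\right]\le C(1+t^2)\kappa k\log p.$$

By (F2) and part 2 of Lemma 5.1,

$$\operatorname{Var}A^0(t)\le\operatorname{Var}e^{\kappa D_{\xi_t^0}(x_t)/2}\le C(1+t^2)\kappa^2\,\mathbb E\left[\Gamma(x_t)^2e^{\kappa\Gamma(x_t)^2}\right]\le C(1+t^2)^2\kappa^2u\log p.$$

These two bounds give the second claim. $\square$

**Proof of Theorem 3.2.** We work on $\mathcal G$. Since $\int\varphi A\ge1$ and $\int(t-\hat t)\varphi=0$, equation (6) gives

$$|\hat\beta_v-\beta-\hat t|\le\left|\int_I(t-\hat t)\varphi\,(\bar A-1)\right|+\int_I|t-\hat t|\,\varphi\,|A-\bar A|+Cn^{-4}.$$

In the second term, bound $|t-\hat t|\varphi(t)$ by the deterministic function $C(1+|t|/v)e^{-t^2/(8v^2)}$. Fubini's theorem and Lemma 5.2 then show that this term is $\mathcal O_{\mathbb P}(v\rho)$.

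For the first term, let $\varphi_0$ be the $\mathcal N(0,\hat v^2)$ density. Evenness gives $\int_It\varphi_0(\bar A-1)=0$, and the mean value theorem gives

$$|(t-\hat t)\varphi(t)-t\varphi_0(t)|\le C|\hat t|\,v^{-1}e^{-ct^2/v^2}.$$

The first term is therefore at most $C|\hat t|\kappa u\log p\le C|\hat t|\sqrt{\kappa u\log p}=\mathcal O_{\mathbb P}(v\rho)$. Finally, $v\rho$ is the remainder in the theorem, and it exceeds $1/n$. $\square$

**Proof of Theorem 3.3.** We first check the radius. By (6), the posterior mass of $\{t\notin I\}$ is at most $n^{-4}$. Given $t\in I$, the posterior of $x$ has density at most $e^{\kappa\Gamma^2/2}$ with respect to the law of $x_t$ given the data. By Cauchy–Schwarz and (5), the values of $x$ that correspond to $\|g\|>2\sqrt n$ have mass at most $Ce^{-cn}$. For all other values, with probability tending to one,

$$\|\mu\|\le\|Z\gamma\|+\|Z\delta\|+\|\epsilon\|+\|\eta\|+2\sqrt n\le10\sqrt n.$$

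A union bound over the $n^2$ draws shows that the radius is $w$.

For the rate, let $\varphi_*$ be the $\mathcal N(0,v_*^2)$ density with $v_*^2=(1+\kappa)v^2/\sigma_\eta^2$, and set

$$\rho'\triangleq\rho+\frac w{v^2\sqrt n}\in[n^{-1/2},12].$$

Both $\hat t$ and $\hat v^2/v_*^2-1$ are $\mathcal O_{\mathbb P}(n^{-1/2})$, and $w\le1$. Hence $\sup_I|\log(\varphi/\varphi_*)|=\mathcal O_{\mathbb P}(\rho')$. For an interval $J\subseteq I$ determined by $Z$, the ratio $\int_J\varphi_*A/\int_J\varphi_*\bar A$ lies in $[1/C,C]$ on $\mathcal G$ and equals $1+\mathcal O_{\mathbb P}(\rho)$ by Lemma 5.2. Therefore

$$\log\frac{\int_J\varphi A}{\int_J\varphi_*\bar A}=\mathcal O_{\mathbb P}(\rho'). \tag{7}$$

Define $t_0$ by $\int_{t_0}^w\varphi_*\bar A=n^{-1}\int_I\varphi_*\bar A$. Since $1\le\bar A\le C$, we have $t_0=(1+o(1))v_*\sqrt{2\log n}\in[w/11,w/4]$. Let $V(y)$ be the posterior probability that $t>y$. By (6) and (7), $\log(nV(t_0))=\mathcal O_{\mathbb P}(\rho')$.

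Let $t^+$ be the $n$th largest draw of $t$. Then $V(t^+)$ has the $\mathrm{Beta}(n,n^2+1-n)$ law, so $\log(nV(t^+))=\mathcal O_{\mathbb P}(n^{-1/2})$. For $y\in[t_0/2,2t_0]$, equation (5) and the Gaussian tail bound give, on $\mathcal G$,

$$-\frac d{dy}\log V(y)\ge\frac{\varphi(y)}{C\int_y^\infty\varphi(t)e^{Ct^2/w^2}dt}\ge\frac{cw}{v^2}.$$

Since $V$ is monotone and $\rho'v^2/w=o(w)$, we conclude that $t^+=t_0+\mathcal O_{\mathbb P}(\rho'v^2/w)$.

Because $\varphi_*\bar A$ is even, the same argument shows that the $n$th smallest draw is $-t_0+\mathcal O_{\mathbb P}(\rho'v^2/w)$. The two terms $\pm t_0$ cancel in the average, and rounding adds at most $2^{-n}$. The error is thus of order

$$\frac{\rho'v^2}w=\frac{k\log p+\sqrt{u\log p}}{nw}+\frac1{\sqrt n}\le\frac{k\log p}{nw}+\frac2{\sqrt n}.\qquad\square$$

#### 5.1.3 Proof of the Lower Bound

We trade a sparse confounder against a change in $\beta$, as in the minimax lower bound of Cai & Guo (2017). Here, however, the confounder may be easy to detect from $X$, so the laws of the data need not be close. We show instead that the laws of the posterior draws are close. To do so, we replace the confounding columns by independent noise one at a time, following Lindeberg's method (cf. Chatterjee (2006)).

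We may assume that $k$ is even, at the cost of a constant. Set

$$\ell=\log(p/n),\qquad c_0=\frac\varsigma{1200R^2},\qquad h=c_0\sqrt{\frac{k\ell}n},\qquad a=\frac h{2w},\qquad\Lambda=\frac{\varsigma\ell}8.$$

Fix $\beta$ with $|\beta|\le ah/2$. Then $G(\beta,w)\subseteq G(0,2w)$.

Restrict the prior to $G(0,2w)$. The restriction is finite, because the posterior is proper and the exponential factor is bounded below on this set. For those $Z$ where the restriction is zero, replace it by a point mass in the set. The *restricted posterior* is now defined for every $(X,Y)$. The probability in Theorem 3.4 is at most the probability that $|\hat\beta-\beta|\le r$ when the draws come from the restricted posterior. From now on, all posteriors are restricted.

For $l=1,\dots,k$, let

$$a_l=\frac a{\sqrt k},\qquad c_l=\frac1{\sqrt k}\left(-\frac\beta a+(-1)^l\sqrt{h^2-\beta^2-\beta^2/a^2}\right).$$

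Then $\sum_la_lc_l=-\beta$, $\sum_lc_l^2=h^2-\beta^2$ and $|c_l|\le\sqrt2h/\sqrt k$. With $Z,\epsilon,\eta$ independent and standard Gaussian, consider

$$X=\eta+\sum_{l=1}^ka_lz_l,\qquad Y=\epsilon+\beta\eta+\sum_{l=1}^kc_lz_l. \tag{8}$$

We compare two choices of the vectors $z_l$.

* In the *sparse law*, $z_l=Z_{J_l}$, where the $J_l$ are i.i.d. uniform on $\{1,\dots,p\}$. The indices are distinct except with probability at most $k^2/p$. Given distinct indices, (8) is a member of $\Theta_0$ with coefficient $\beta$, $\delta_{J_l}=a_l$ and $\gamma_{J_l}=c_l-\beta a_l$.
* In the *reference law* $\mathbb Q$, the $z_l$ are fresh standard Gaussian vectors. Then $X$, $Y$ and $Z$ are independent, and the entries of $X$ and $Y$ have variances $1+a^2$ and $1+h^2$. In particular, the law of the data under $\mathbb Q$ does not depend on $\beta$.

Consider the step that replaces $z_l$, after $z_1,\dots,z_{l-1}$ have been replaced. Write $z=z_l$, $X=X_0+a_lz$ and $Y=Y_0+c_lz$. For both choices of $z$, it is independent of $(X_0,Y_0)$ given $Z$.

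**Lemma 5.3.** For both choices of $z$, and any random vector $W$ independent of $z$ given $Z$,

$$\mathbb P\left(|z^TW|>3\sqrt\ell\,\|W\|\right)\le2n/p.$$

**Proof.** For a fresh Gaussian vector, the probability is at most $2e^{-9\ell/2}$. For $z=Z_{J_l}$, there are at most $e^{2n\ell}$ submatrices of $Z$ with $n$ columns. By (F1), they all have norm at most $3\sqrt{n\ell}$, except with probability $e^{-2n\ell}\le n/p$. On this event, for every $W$, fewer than $n$ columns satisfy $|Z_j^TW|>3\sqrt\ell\|W\|$. $\square$

Let $\tau=3h/\sqrt k$, so that $|c_l-a_lb|\le\tau$ on $G(0,2w)$. Let $\nu$, $\nu^z$ and $\nu^\pm$ be the posteriors at $(X_0,Y_0)$, $(X,Y)$ and $(X_0,Y_0\pm\tau z)$. For real $y$, define

$$H_\theta(y)=-\frac1\alpha\left(2y\,z^T(Y_0-X_0b-\mu)+y^2\|z\|^2\right),\qquad H_\theta^*=H_\theta(c_l-a_lb).$$

Then $d\nu^z/d\nu\propto e^{H_\theta^*}$ and $d\nu^\pm/d\nu\propto e^{H_\theta(\pm\tau)}$. Let $\bar H_\theta$ be $H_\theta^*$ clipped to $[-\Lambda,\Lambda]$, and define $\bar\nu^z$ by $d\bar\nu^z/d\nu\propto e^{\bar H_\theta}$.

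Since the prior sees $Z$, it may contain values of $\mu$ aligned with $z$, for which $H_\theta^*$ is very large. The next lemma shows that these values receive little posterior mass.

**Lemma 5.4.** For both choices of $z$, the expected total variation distance between $N$ draws from $\nu^z$ and $N$ draws from $\bar\nu^z$ is at most

$$C\left(k^2/p+e^{-n/8}+Ne^{4\Lambda}n/p\right).$$

**Proof.** Let $\mathcal E$ be the event that $\|z\|^2\le2n$ and $|z^TX_0|\vee|z^TY_0|\le6\sqrt{n\ell}$. Given distinct indices, $X_0$ and $Y_0$ are spherical Gaussian vectors with variance at most two. By (F1) and Lemma 5.3,

$$\mathbb P(\mathcal E^c)\le k^2/p+3e^{-n/8}+4n/p.$$

Let $B=\{\theta:|z^T\mu|>3R\sqrt{n\ell}\}$. A draw from $\nu$ is independent of $z$ given $Z$ and has $\|\mu\|\le R\sqrt n$. Lemma 5.3 therefore gives

$$\mathbb E\nu(B)\le2n/p. \tag{9}$$

We transfer this bound first to $\nu^\pm$. For $f:\mathbb R^n\to[0,1]$ and a vector $\zeta$, split according to whether $\zeta^T\epsilon\le3\sqrt\ell\|\zeta\|$ and apply the Gaussian change of measure. This yields

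$$\mathbb Ef(\epsilon+\zeta)\le e^{3\sqrt\ell\|\zeta\|+\|\zeta\|^2/2}\,\mathbb Ef(\epsilon)+e^{-9\ell/2}.$$

Condition on everything except $\epsilon$, and take $\zeta=\pm\tau z$ and $f(\epsilon)=\nu(B)$. The set $B$ does not depend on $\epsilon$, so $f(\epsilon+\zeta)=\nu^\pm(B)$. If $\|z\|^2\le2n$, then $\|\zeta\|\le5c_0\sqrt\ell$ and the exponential factor is at most $e^\Lambda$. By (9),

$$\mathbb E[\nu^\pm(B)1_{\mathcal E}]\le3e^\Lambda n/p. \tag{10}$$

Next we transfer it to $\nu^z$. On $\mathcal E$, for $\theta\notin B$ and $|y|\le\tau$,

$$|H_\theta(y)|\le R\left(42R\tau\sqrt{n\ell}+2n\tau^2\right)\le150R^2c_0\ell=\Lambda. \tag{11}$$

Moreover, on $\mathcal E$, for every $\theta$,

$$H_\theta^*\le\frac{2\tau}\alpha|z^T(Y_0-X_0b-\mu)|\le\max_\pm H_\theta(\pm\tau)+\Lambda.$$

If both $\nu^\pm(B)<1/2$, these two bounds give

$$\frac{\nu^z(B)}{\nu^z(B^c)}\le e^{3\Lambda}\sum_\pm\frac{\nu^\pm(B)}{\nu^\pm(B^c)}.$$

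Thus $\nu^z(B)\le2e^{3\Lambda}\sum_\pm\nu^\pm(B)$ on $\mathcal E$, the inequality being trivial if either $\nu^\pm(B)\ge1/2$. We also have $\bar\nu^z(B)\le e^{2\Lambda}\nu(B)$.

By (11), on $\mathcal E$ the measures $\nu^z$ and $\bar\nu^z$ are proportional on $B^c$. Their total variation distance is then at most $\nu^z(B)+\bar\nu^z(B)$. By (9) and (10), its expectation on $\mathcal E$ is at most $14e^{4\Lambda}n/p$. Multiplying by $N$ and adding $\mathbb P(\mathcal E^c)$ proves the lemma. $\square$

**Lemma 5.5.** Let $f$ be a $[0,1]$-valued function of $([b_1],\dots,[b_N])$ that does not depend on the data. If the draws come from $\bar\nu^z$, then the expectations of $f$ for the two choices of $z$ differ by at most

$$2Nn/p+Ce^\Lambda\ell\sqrt{Nn/p}.$$

**Proof.** We generate the draws by rejection sampling. Let $M=\lceil e^{2\Lambda}\ell\rceil$. For $i\le N$ and $j\le M$, take independent proposals $\theta_{ij}\sim\nu$ and uniform variables $U_{ij}$ on $(0,1)$. Accept $\theta_{ij}$ if $U_{ij}<\exp(\bar H_{\theta_{ij}}-\Lambda)$. Let the $i$th draw be the first accepted proposal in row $i$, or $\theta_{i1}$ if there is none. Each proposal is accepted with probability at least $e^{-2\Lambda}$. The result is therefore within $Ne^{-\ell}=Nn/p$ in total variation of $N$ draws from $\bar\nu^z$.

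Condition on $Z$, $X_0$, $Y_0$, the proposals and the uniform variables. The conditional law of $z$ is still either the empirical law of the columns of $Z$ or the standard Gaussian law. As a set of values of $z$, each acceptance region has the form

$$\{z:\ \zeta^Tz+q\|z\|^2+q'>0\}.$$

Thus $f$ is a function of $z$ determined by $NM$ such regions and by $NM$ labels $[b_{ij}]$. Each label takes at most $2^{n+3}$ values.

Let $\mathcal F$ be the class of functions obtained from all choices of regions and labels. This class does not depend on $Z$. By (F3), the number $K$ of its restrictions to any $p$ points satisfies

$$\log K\le NM\left((n+2)\log\frac{ep}{n+2}+(n+3)\log2\right)\le CNMn\ell.$$

The columns of $Z$ are i.i.d. standard Gaussian vectors. So, with $g\sim\mathcal N_n(0,I_n)$, (F3) gives

$$\mathbb E\sup_{\phi\in\mathcal F}\left|\frac1p\sum_{j=1}^p\phi(Z_j)-\mathbb E\phi(g)\right|\le C\sqrt{\frac{NMn\ell}p}\le Ce^\Lambda\ell\sqrt{\frac{Nn}p}.$$

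This supremum bounds the difference between the two conditional expectations of $f$. Adding the two rejection sampling errors gives the claim. $\square$

**Proof of Theorem 3.4.** Take $f=1\{|\psi-\beta|\le r\}$, and apply Lemmata 5.4 and 5.5 to each of the $k$ steps. The expectations of $f$ under the sparse law and under $\mathbb Q$ differ by at most

$$Ck\left(\frac{k^2}p+e^{-n/8}+\frac{Ne^{4\Lambda}n}p+e^\Lambda\ell\sqrt{\frac{Nn}p}\right).$$

By (D), $k\le n$ and $k^2Nn/p\le e^{-\varsigma\ell}$. The display is therefore at most

$$C\left(e^{-\varsigma\ell}+ne^{-n/8}+e^{-\varsigma\ell/2}+\ell e^{-3\varsigma\ell/8}\right)=o(1).$$

Up to an event of probability $k^2/p$, the sparse law is a mixture of members of $\Theta_0$ with coefficient $\beta$. Hence, for every $|\beta|\le ah/2$, the infimum in the theorem is at most $\mathbb Q(|\hat\beta-\beta|\le r)+o(1)$.

The law of $\hat\beta$ under $\mathbb Q$ does not depend on $\beta$. Averaging over $\beta\in[-ah/2,ah/2]$ bounds the first term by

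$$\frac{2r}{ah}=\frac{4rw}{h^2}=\frac{4\,nrw}{c_0^2k\ell}.\qquad\square$$

**Proof of Corollaries 3.4.1 and 3.4.2.** In both settings, $k\log p\le n$. For $N\le n^2$ we have $k^2N\le n^4\le(p/n)^{4/5}$, so (D) holds. Also, $\log(p/n)\ge\frac56\log p$.

Suppose a procedure has radius $w$ and rate $r_n$ over $\Theta_0$. Apply Theorem 3.4 with $r=Lr_n$, for a constant $L$ large enough that its left side exceeds $1/2$. This gives $r_n\gtrsim k\log p/(nw)$. The parametric submodel $\gamma=\delta=0$ gives $r_n\gtrsim n^{-1/2}$ for every estimator. Together with Theorem 3.3, this proves Corollary 3.4.1.

For Corollary 3.4.2, consider the average of $N=n$ rounded draws. The condition on the posterior mass gives it radius $w$. The condition on the variance places it within $\mathcal O_{\mathbb P}(n^{-1/2})$ of the posterior mean. Since $r_n\gtrsim n^{-1/2}$, it also has rate $r_n$, and the preceding bound applies. $\square$
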